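# Intermediate efficiency and the law of the iterated logarithm for a supremum of integrated deviations of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

Let $f_{n,h}$ be a kernel density estimator on the circle, with a compactly supported kernel of bounded variation and a window $n^{-\delta_1}\le h\le n^{-\delta_0}$, where $0<\delta_0<\delta_1<1/3$. Uniformity can be tested with $\int\psi(f_{n,h}-1)$ for any even convex $\psi$, in particular with any $L_p$ distance, $1\le p\le\infty$. We construct one test that is asymptotically at least as efficient as all such tests with the same kernel and window, against every sequence of alternative densities, even if $\psi$ is chosen with knowledge of the alternative. The level is assumed to tend to zero more slowly than any power of $n$. The test uses the supremum of all standardized, slightly smoothed, even integrated deviations. Under uniformity, and for blockwise constant windows, this supremum obeys the same law of the iterated logarithm (LIL) as the integrated squared deviation alone. The main tools are Hermite martingales, the Komlós–Major–Tusnády approximation and the Gaussian correlation inequality. A finite-sample counterpart is proved for histograms.

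*Keywords:* Gaussian correlation inequality; integrated deviation; intermediate efficiency; kernel density estimator; law of the iterated logarithm

## 1. Introduction

Integrated deviations of kernel density estimators have served as tests of fit since Bickel and Rosenblatt (1973). Their limit theory has been built one functional at a time. There are central limit theorems for the $L_p$ distances (Csörgő and Horváth 1988; Giné *et al.* 2003), and Giné and Mason (2004) proved an LIL for $p=2$. These results calibrate a given test but do not say which one to use. The choice matters, since $p=2$ responds to small diffuse departures and $p=\infty$ to isolated peaks. In this paper we show that, to first order, the choice can be avoided. One statistic matches the best even convex deviation against every alternative, and under the null hypothesis it satisfies the LIL of the case $p=2$.

We first fix the notation and assumptions. A continuous null distribution on $\mathbb R$ can be transformed to the uniform law, so we test uniformity on $\mathbb T=\mathbb R/\mathbb Z$. We write $\Pr_0$ for probability under this hypothesis. The kernel satisfies

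$$\|K\|_{\rm v}<\infty,\qquad K=0\text{ outside }[-\tfrac12,\tfrac12],\qquad \int_{\mathbb R}K=1, \tag{1.1}$$

where $\|\cdot\|_{\rm v}$ is the total variation. The windows and levels satisfy

$$n^{-\delta_1}\le h_n\le n^{-\delta_0}\ \text{ for large } n,\qquad 0<\delta_0<\delta_1<\tfrac13, \tag{1.2}$$

$$\alpha_n\to0,\qquad \log(1/\alpha_n)=o(\log n). \tag{1.3}$$

For i.i.d. observations $X_i$ let $f_{n,h}(x)=(nh)^{-1}\sum_{i\le n}K((x-X_i)/h)$, with differences taken modulo 1 in $[-\frac12,\frac12)$. A *convex deviation test* based on $m$ observations rejects when

$$\int_{\mathbb T}\psi(f_{m,h}(x)-1)\,dx>t, \tag{1.4}$$

where $\psi:\mathbb R\to\mathbb R$ is even and convex. The $L_\infty$ test is the case $\psi(y)=(|y|-u)_+$, $t=0$.

Put $k=1/h$, $\mathbb T_k=\mathbb R/k\mathbb Z$ and

$$\xi_{n,h}(s)=\frac{\sqrt{nh}}{\|K\|_2}\,(f_{n,h}(hs)-1),\qquad s\in\mathbb T_k.$$

Let $r(s)=\|K\|_2^{-2}\int_{\mathbb R}K(s+v)K(v)\,dv$ and $\kappa_j=\int_{\mathbb R}r^j$. Let $H_j$ be the Hermite polynomials, orthonormal for the standard normal law. For a bounded measurable function $x$ on $\mathbb T_k$ and $j=2,4,\dots$, set

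$$W_j(x)=\frac1{\sqrt{k\kappa_j}}\int_{\mathbb T_k}H_j(x(s))\,ds,\qquad T(x;\varepsilon)=\sum_{j=2,4,\dots}e^{-\varepsilon j}\,W_j(x)^2 .$$

Our statistic is

$$T_n=T(\xi_{n,h_n};\varepsilon_n),\qquad z_n=\sqrt{2\log(1/\alpha_n)},\qquad \varepsilon_n=\frac1{z_n}+\frac{z_n}{\sqrt{\log n}}. \tag{1.5}$$

The variable $W_2(\xi_{n,h})$ is essentially the standardized integrated squared deviation. By Lemma 2.1, $T_n^{1/2}$ is the supremum of all standardized even integrated deviations after a vanishing amount of smoothing.

To dispose of gross departures from uniformity we add a screening step, in the spirit of Fan *et al.* (2015). With $P_n$ the empirical measure and $I$ ranging over the arcs of $\mathbb T$, let

$$G_n=\sup_I\frac{\sqrt n\,\big|P_n(I)-|I|\big|}{(|I|\vee h_n^2)^{1/2}}.$$

Put $T_n^*=T_n$ if $G_n\le\log n$, and $T_n^*=\infty$ otherwise. *Our test rejects when $T_n^*$ exceeds its upper $\alpha_n$-quantile under $\Pr_0$.*

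We prove the following under (1.1)–(1.3). Take any sequence of alternative densities and any $\rho\in(0,1)$. Suppose that some tests (1.4), with window $h_n$, level $\alpha_n$ and $m\sim\rho n$ observations, have power bounded away from zero. Then the power of our test tends to one (Theorem 5.1). In other words, its intermediate efficiency (Kallenberg 1983) relative to the whole class is at least one. For $\alpha_n=1/\log n$ and the blockwise constant windows of Giné and Mason (2004), we also prove (Theorem 5.2) that

$$\limsup_{n\to\infty}\frac{T_n}{2\log\log n}=1,\qquad \Pr{}_0\text{-a.s.}$$

The closest earlier result known to us is that of Kock and Preinerstorfer (2023). In a sequence model with independent coordinates, they construct a test that is consistent whenever the $p$-norm test is, for any fixed $p$. Here $\psi$ may change with $n$ and with the alternative, the field $\xi_{n,h}$ is dependent, and sample sizes are compared to within a factor $1+o(1)$ at vanishing levels. Optimal tests are known for specified smoothness classes and sparse mixtures (Ingster and Suslina 2003; Donoho and Jin 2004; Cai and Wu 2014). Particular histogram tests have been compared by Quine and Robinson (1985), Beirlant and Györfi (1994) and Mirakhmedov (2022). Theorem 5.1 makes no assumption on the alternatives.

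The main difficulty is that (1.4) need not be asymptotically normal, so that its critical value is unknown. We split $\psi$ at a height just below the maximum of the null process. The lower part is approximately normal, uniformly in $\psi$. The upper part is almost unaffected by any alternative that our test does not already detect. The Gaussian correlation inequality then shows that the critical value must cover both parts. For the LIL, we block by using the fact that Hermite polynomials of a Brownian sheet are martingales in the sample size.

Section 2 contains variance computations. Section 3 reduces the problem to a Gaussian one and treats the two parts of $\psi$. Section 4 gives a maximal moderate-deviation inequality, and Section 5 contains the main results. Section 6 treats the choice of window and gives a finite-sample theorem for histograms.

## 2. Variance computations

Integrals without limits are over $\mathbb T_k$, and $S_\psi(x)=\int\psi(x(s))\,ds$. After rescaling $\psi$ and $t$, the test (1.4) reads $S_\psi(\xi_{m,h})>t$. We write $N$ for a standard normal variable, $\Phi$ for its distribution function and $C$ for constants. Factors $k^{o(1)}$ are uniform in $\psi$ and in the heights $u\le u_*:=\sqrt{2\log k}$. By (1.2), $\log k\asymp\log n$.

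Let $Z(s)=\|K\|_2^{-1}\int K(s-v)\,\mathcal W(dv)$, where $\mathcal W$ is white noise on $\mathbb T_k$. Its covariance is $r$, and (1.1) gives $1-r(s)\le C|s|$. Hence $Z$ has a continuous version, and $1/(Cj)\le\kappa_j\le2$ for even $j$. The restrictions of $Z$ to two sets at distance at least 1 are independent. So, if each $V(s)$ is a function of $Z(s)$,

$$\operatorname{var}\int V(s)\,ds\le2\int\operatorname{var}V(s)\,ds. \tag{2.1}$$

Divide $\mathbb T_k$ into $\lfloor k\rfloor$ equal arcs $I_i$. We use the following known facts.

**(A)** If $A,A'\subset C(\mathbb T_k)$ are symmetric convex sets, each open or closed, then $\Pr\{Z\in A\cap A'\}\ge\Pr\{Z\in A\}\Pr\{Z\in A'\}$. The same then holds for their complements. This is the Gaussian correlation inequality of Royen (2014), extended by finite-dimensional approximation.

**(B)** For closed convex $A$, the function $s\mapsto\Pr\{Z\in sA\}$ is log-concave on $(0,\infty)$. Also, by Borell's inequality, $\Pr\{\sup_{I_i}|Z|>v\}\le\exp(-(v-C)_+^2/2)$.

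**(C)** We have $\mathrm EH_i(Z(0))H_j(Z(s))=1_{\{i=j\}}r(s)^j$, $\|H_j(N)\|_3\le2^{j/2}$ by hypercontractivity, and Cramér's bound $|H_j(y)|\le Ce^{y^2/4}$. The last makes the series $T$ converge. See Bogachev (1998) for the Gaussian facts in (B) and (C).

**(D)** If each $Y_i$ is a centred function of $Z|_{I_i}$ and $\operatorname{var}\sum_iY_i=1$, then

$$\sup_y\Big|\Pr\Big\{\sum_iY_i\le y\Big\}-\Phi(y)\Big|\le Ck\max_i\mathrm E|Y_i|^3.$$

This is the bound of Chen and Shao (2004) for a dependency graph of degree two.

**Lemma 2.1.** *Let $\psi$ be even with $\mathrm E\psi(N)^2<\infty$, and put $\tau_\psi^2=\operatorname{var}S_\psi(Z)$. For bounded measurable $x$ and $0<a\le e^{-\varepsilon/2}$,*

$$\big|\mathrm ES_\psi\big(ax+\sqrt{1-a^2}\,Z\big)-\mathrm ES_\psi(Z)\big|\le\tau_\psi\,T(x;\varepsilon)^{1/2}. \tag{2.2}$$

*For $a=e^{-\varepsilon/2}$, $T(x;\varepsilon)^{1/2}$ is the smallest factor for which this holds for all such $\psi$.*

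*Proof.* Write $\psi=\sum_jc_jH_j$, with $j$ even. Then $\tau_\psi^2=k\sum_{j\ge2}c_j^2\kappa_j$. Mehler's formula gives $\mathrm E\psi(ay+\sqrt{1-a^2}N)=\sum_jc_ja^jH_j(y)$, uniformly for bounded $y$. The difference in (2.2) is therefore $\sum_{j\ge2}c_j\sqrt{k\kappa_j}\,a^jW_j(x)$. Both claims follow from Cauchy–Schwarz, the second by taking $\psi$ to be a polynomial. □

**Lemma 2.2.** *Fix $\gamma\in(0,1)$ and put $u_1=\sqrt{2(1-\gamma)\log k}$. For a finite measure $\mu$ on $[0,u_1]$, let*

$$\psi_1(y)=\int_{[0,u_1]}(|y|-u)_+\,\mu(du),\qquad D=\int_{[0,u_1]}e^{-u^2/4}\mu(du),\qquad\tau=\tau_{\psi_1}.$$

*Then $\tau\ge k^{1/2-o(1)}D$. If $\mu\ne0$ and $k$ is large, the distribution function of $(S_{\psi_1}(Z)-\mathrm ES_{\psi_1}(Z))/\tau$ is uniformly within $k^{-\gamma/3}$ of $\Phi$.*

*Proof.* Choose an integer $l\in[0,u_1]$ for which $\mu_l:=\mu([l,l+1))$ satisfies $e^{-l^2/4}\mu_l\ge D/(u_1+1)$. Let $\phi(y)=(|y|-l-1)_+\wedge1$. Both $\phi$ and $\psi_1-\mu_l\phi$ are non-decreasing in $|y|$. By (A), non-decreasing functions of $|Z(s)|$ and $|Z(s')|$ have non-negative covariance. Hence

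$$\tau^2\ge\mu_l^2\,k\int\operatorname{cov}\big(\phi(Z(0)),\phi(Z(s))\big)\,ds,$$

with a non-negative integrand. For small $s$, the Hermite expansion and $r^j\ge1-j(1-r)$ show that the integrand is at least $\operatorname{var}\phi(N)-C|s|\,\mathrm E\phi'(N)^2$. Moreover,

$$\operatorname{var}\phi(N)\ge e^{-l^2/2-C(l+1)},\qquad \mathrm E\phi'(N)^2\le e^{-l^2/2}.$$

Integrating over $|s|\le e^{-C'(l+1)}$, with $C'$ large, gives $\tau^2\ge k^{1-o(1)}\mu_l^2e^{-l^2/2}$. This proves the first claim.

Next, $\|(|N|-u)_+\|_3\le Ce^{-u^2/6}$, so $\|\psi_1(N)\|_3\le CDe^{u_1^2/12}$. By (D), the error of the normal approximation is at most $CkD^3k^{(1-\gamma)/2}/\tau^3\le k^{-\gamma/2+o(1)}$. □

## 3. Simplifying the problem: Gaussian approximation and splitting of the functional

### 3.1. Passing to the Gaussian process

Let $P$ be the law of the observations, which may depend on $n$, and put $h=h_n$. Consider the condition

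$$\big|P(I)-|I|\big|\le2\log n\,\sqrt{(|I|\vee h^2)/n}\qquad\text{for all arcs }I. \tag{3.1}$$

**Lemma 3.1.** *For large $n$, $\Pr_0\{G_n>\log n\}\le n^{-2}$. Along any sequence of laws that violate (3.1), $\Pr\{G_n>\log n\}\to1$.*

*Proof.* We have $nh^2\ge n^{1/3}$. So Bernstein's inequality shows that, under $\Pr_0$, the ratio in $G_n$ for a given arc exceeds $\frac12\log n$ with probability at most $2\exp(-(\log n)^2/C)$. Sum this over the $O(n^2)$ arcs with endpoints in $n^{-1}\mathbb Z$, and approximate any other arc from inside and outside by such arcs.

For the second claim, let $I$ violate (3.1) and put $d=|P(I)-|I||$. Chebyshev's inequality gives $\Pr\{|P_n(I)-P(I)|\ge d/2\}\le4(|I|+d)/(nd^2)\to0$. □

Fix $c_0\in(0,\frac14)$ with $c_0<(\delta_1^{-1}-3)/4$, and put $\omega=k^{-1/2}\log k$. Let $\mathcal Y$ be the set of measurable functions on $\mathbb T_k$ of the form

$$y(s)=\zeta+R(s),\qquad \zeta\text{ constant},\quad|\zeta|\le\omega,\quad\|R\|_\infty\le k^{-1/2-c_0}.$$

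Suprema over $\mathcal Y$ will always be bounded by explicit measurable quantities.

**Proposition 3.2.** *Let $P$ have a density and satisfy (3.1). Let $\nu\le n$, with $\nu/n$ bounded away from zero, and put $\theta=\mathrm E\xi_{\nu,h}$. Then*

$$|\theta(s)|\le C\log k,\qquad|\theta(s)-\theta(s')|\le C(|s-s'|\vee h)^{1/2}\log k. \tag{3.2}$$

*For large $n$ there is a coupling with $\Pr\{\xi_{\nu,h}-\theta-Z\notin\mathcal Y\}\le1/n$.*

*Proof.* We may take $K$ right-continuous. Let $F$ be the distribution function of $P$ on $[0,1]$, and extend $d(x)=F(x)-x$ periodically. Integration by parts gives

$$\theta(s)=\frac{\sqrt{\nu/h}}{\|K\|_2}\int_{\mathbb R}d(hs-hv)\,K(dv).$$

Since $K(dv)$ has total mass zero, (3.1) implies (3.2).

By Komlós *et al.* (1975), there is a Brownian motion $B$ such that the empirical process is uniformly within $C\log n/\sqrt n$ of $B(F)-F\,B(1)$, except with probability $n^{-2}$. We remove the time change $F$ locally. Let $x_i=i/\lfloor k\rfloor$. Put $B_i(t)=B(F(x_i)+t)-B(F(x_i))$ for $t\le F(x_{i+1})-F(x_i)$, and extend these processes independently to Brownian motions. Concatenating the pieces $B_i|_{[0,x_{i+1}-x_i]}$ gives a Brownian motion $\tilde B$.

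For $x\in[x_i,x_{i+1}]$, the increments of $B\circ F$ and $\tilde B$ over $[x_i,x]$ differ by

$$B_i(F(x)-F(x_i))-B_i(x-x_i).$$

By (3.1), the two arguments differ by at most $C\sqrt{h/n}\log n$. By the Brownian modulus of continuity, all these differences are at most $C(h/n)^{1/4}\log n$, except with probability $n^{-2}$.

Define $Z$ from the rescaled increments of $\tilde B$. A kernel window meets at most three cells, so another integration by parts yields

$$\xi_{\nu,h}-\theta=Z-\frac{\sqrt h\,B(1)}{\|K\|_2}-\frac{B(1)\,\theta}{\sqrt\nu}+O\big((nh)^{-1/4}\log n\big)$$

uniformly. Finally, $(nh)^{-1/4}\le k^{-(\delta_1^{-1}-1)/4}$, and $|B(1)|\le\|K\|_2\log k$ except with probability $n^{-2}$. □

### 3.2. The two parts of a convex functional

For a function $\vartheta$ on $\mathbb T_k$, put

$$\Delta=k^{-1/32},\qquad b_i=\sup_{I_i}|\vartheta|,\qquad\mathcal E=\{i:b_i>\Delta\},\qquad\Lambda(\vartheta)=\sum_{i\in\mathcal E}e^{-(u_*-b_i)_+^2/2}.$$

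The quantity $\Lambda(\vartheta)$ measures how many record heights the signal $\vartheta$ can create. In this subsection we assume that, for a fixed $c\in(0,1/32]$,

$$\|\vartheta\|_\infty\le C\log k,\qquad\Lambda(\vartheta)\le k^{-c}. \tag{3.3}$$

We take $\gamma=c/2$ in Lemma 2.2, and $\upsilon$ denotes any non-random measurable function with $|\upsilon|\le|\vartheta|$.

**Lemma 3.3.** *Let $\psi_1$ and $\tau$ be as in Lemma 2.2, and put $\mathcal B(\upsilon)=\mathrm ES_{\psi_1}(Z+\upsilon)-\mathrm ES_{\psi_1}(Z)$. There is $c'>0$, depending only on $c$ and $c_0$, such that for large $k$*

$$\mathrm E\sup_{y\in\mathcal Y}\big|S_{\psi_1}(Z+\upsilon+y)-S_{\psi_1}(Z)-\mathcal B(\upsilon)\big|\le k^{-c'}\tau .$$

*Proof.* For $0\le u\le u_1$, let

$$w_u(s)=\exp\big(-(u-|\vartheta(s)|-1)_+^2/2\big)\ \ge\ \Pr\{|Z(s)|+|\vartheta(s)|+1\ge u\}.$$

On $I_i$ with $i\notin\mathcal E$, we have $e^{u^2/2}w_u\le k^{o(1)}$. Since $e^{u^2/2}w_u$ increases with $u$, on $I_i$ with $i\in\mathcal E$ it is at most $k^{1+o(1)}e^{-(u_*-b_i)_+^2/2}$. Thus (3.3) gives

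$$\int w_u\le k^{1+o(1)}e^{-u^2/2},\qquad\int(|\vartheta|+\vartheta^2+\omega)\,w_u\le k^{1-c+o(1)}e^{-u^2/2}. \tag{3.4}$$

Write $S^u(x)=\int(|x|-u)_+$ and $y=\zeta+R$. We add $\upsilon$, $\zeta$ and $R$ in turn.

First, by (2.1), $S^u(Z+\upsilon)-S^u(Z)$ has variance at most $2\int\vartheta^2w_u$.

Second, $\varphi(\zeta)=S^u(Z+\upsilon+\zeta)-S^u(Z+\upsilon)$ is convex and vanishes at zero. Therefore $\sup_{|\zeta|\le\omega}|\varphi(\zeta)|\le|\varphi(\omega)|+|\varphi(-\omega)|$. By (2.1), $\operatorname{var}\varphi(\pm\omega)\le2\omega^2\int w_u$. Also

$$\Big|\frac d{dv}\mathrm E(|N+v|-u)_+\Big|=\Pr\{|N-u|<|v|\}\le|v|\,e^{-(u-|v|)_+^2/2},$$

so that $|\mathrm E\varphi(\pm\omega)|\le\omega\int(|\vartheta|+\omega)w_u$.

Third, adding $R$ changes $S^u$ by at most $k^{-1/2-c_0}\int1\{|Z|+|\vartheta|+1\ge u\}$. The mean of this is at most $k^{-1/2-c_0}\int w_u$.

By (3.4), the expectation in the statement, with $S^u$ in place of $S_{\psi_1}$, is at most $k^{1/2-\min(c/2,c_0)+o(1)}e^{-u^2/4}$. Integrate with respect to $\mu$ and apply Lemma 2.2. □

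**Lemma 3.4.** *Let $\psi_2$ be even and convex and vanish on $[-u_1,u_1]$. Fix $\beta\in(0,1)$, and let $t_2$ be a $(1-\beta)$-quantile of $S_{\psi_2}((1-\Delta)Z)$. For large $k$,*

$$S_{\psi_2}(Z+y)\ge S_{\psi_2}((1-\Delta)Z)\qquad\text{for all }y\in\mathcal Y, \tag{3.5}$$

$$\Pr\Big\{\sup_{y\in\mathcal Y}S_{\psi_2}(Z+\upsilon+y)\le t_2\Big\}\ge1-\beta-o(1). \tag{3.6}$$

*Proof.* We have $\|y\|_\infty\le\Delta$. Wherever $\psi_2((1-\Delta)Z)>0$ we have $|Z|\ge1$, and hence $|Z+y|\ge(1-\Delta)|Z|$. This proves (3.5).

By (B), the probability that $|Z|+|\vartheta|+1$ exceeds $u_1$ somewhere on $\bigcup_{i\in\mathcal E}I_i$ is at most

$$\sum_{i\in\mathcal E}e^{-(u_1-b_i-C)_+^2/2}\le k^{\gamma+o(1)}\Lambda(\vartheta)\to0 .$$

On the other arcs $|Z+\upsilon+y|\le|Z|+2\Delta$, and this is at most $(1+\Delta)|Z|$ wherever it exceeds $u_1$. So, with probability tending to one, the supremum in (3.6) is at most $S_{\psi_2}((1+\Delta)Z)$.

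Let $A=\{x\in C(\mathbb T_k):S_{\psi_2}(x)\le t_2\}$ and $Q(s)=\Pr\{Z\in sA\}$. Then $Q(1/(1-\Delta))\ge1-\beta$, and it remains to bound $Q(1/(1+\Delta))$. The set $A$ contains the ball of radius $u_1$. For $s_0=1-1/\log k$, facts (A) and (B) give

$$Q(s_0)\ge\prod_i\Pr\Big\{\sup_{I_i}|Z|\le s_0u_1\Big\}\ge\exp(-k^{\gamma+o(1)}).$$

Now $1/(1+\Delta)$ is a convex combination of $1/(1-\Delta)$ and $s_0$, with weight at most $3\Delta\log k$ on $s_0$. Log-concavity gives

$$Q(1/(1+\Delta))\ge(1-\beta)\exp(-k^{\gamma-1/32+o(1)})=1-\beta-o(1).\qquad\square$$

## 4. Moderate deviations and blocking

Replace the white noise in the definition of $Z$ by a Brownian sheet at time $t$. This gives processes $Z_t$, $0\le t\le1$, with independent increments in $t$, and $\bar Z_t=Z_t/\sqrt t$ has the law of $Z$. For all $j$ and $s$, the process $t^{j/2}H_j(\bar Z_t(s))$ is a martingale in the filtration of the sheet.

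**Proposition 4.1.** *Let $k\to\infty$, $z\to\infty$ and $\varepsilon\to0$, with $\varepsilon z\ge1/2$ and $z^2=o(\varepsilon\log k)$. For every $\eta\in(0,1)$, eventually*

$$\Pr\Big\{\sup_{e^{-\varepsilon/2}\le t\le1}\ \sup_{y\in\mathcal Y}T(\bar Z_t+y;\varepsilon)>(1+\eta)z^2\Big\}\le\exp\big(-(1+\eta/2)z^2/2\big).$$

*Proof.* Note that $k^{-a}=o(e^{-2z^2})$ for every fixed $a>0$.

(i) *Removing $y$.* We have $H_j(x+y)=\sum_{l=0}^jc_{j,l}\,y^lH_{j-l}(x)$, with $c_{j,0}=1$ and $0\le c_{j,l}\le j^{l/2}/l!$. Hence, for $y\in\mathcal Y$, the quantity $\sqrt{k\kappa_j}\,|W_j(\bar Z_t+y)-W_j(\bar Z_t)|$ is at most

$$\sqrt j\,\omega\Big|\int H_{j-1}(\bar Z_t)\Big|+\sqrt j\,k^{-1/2-c_0}\int|H_{j-1}(\bar Z_t)|+\sum_{l=2}^j\frac{(2\omega\sqrt j)^l}{l!}\int|H_{j-l}(\bar Z_t)| .$$

At $t=1$ the first integral has $L_2$ norm at most $\sqrt{2k}$, and the others at most $k$. Doob's inequality therefore gives

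$$\Big\|\sup_{t,y}|W_j(\bar Z_t+y)-W_j(\bar Z_t)|\Big\|_2\le Cj^{3/2}e^{\varepsilon j/4+2\omega\sqrt j}\,k^{-c_0}.$$

The squares of these bounds, weighted by $e^{-\varepsilon j}$, sum to at most $C\varepsilon^{-4}k^{-2c_0}$. So, except with probability $o(e^{-2z^2})$, adding $y$ changes $T^{1/2}$ by at most 1, for all $t$ and $y$.

(ii) *Linear combinations.* Put $M_j(t)=t^{j/2}W_j(\bar Z_t)$. In the given range of $t$,

$$T(\bar Z_t;\varepsilon)\le\sum_je^{-\varepsilon j/2}M_j(t)^2. \tag{4.1}$$

Let $J_0=z^{3/2}$ and $J_1=(\log k)/10$, so that eventually $J_0<J_1$. Let $M=\sum_{j\le J_1}v_jM_j$, where $\sum_jv_j^2=1$. Then $M(1)$ has variance 1. By (C), the contribution of each arc has $L_3$ norm at most $Ck^{-1/2}2^{J_1}$. By (D), the distribution function of $M(1)$ is within $Ck^{-1/4}$ of $\Phi$. Doob's and Chebyshev's inequalities now give, for $v\ge0$,

$$\Pr\Big\{\sup_tM(t)\ge v+1\Big\}\le\mathrm E(M(1)-v)_+\le e^{-v^2/2}+\int_0^\infty(Ck^{-1/4}\wedge x^{-2})\,dx\le e^{-v^2/2}+Ck^{-1/8}. \tag{4.2}$$

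(iii) *Three ranges of $j$.* The unit sphere in the coordinates $j\le J_0$ has nets of any fixed mesh with $e^{o(z^2)}$ points. Applying (4.2) on a fine enough net,

$$\Pr\Big\{\sup_t\sum_{j\le J_0}M_j(t)^2>(1+0.9\eta)z^2\Big\}\le\exp\big(-(1+0.8\eta)z^2/2\big).$$

By (4.2) again, $\sup_t|M_j(t)|\le jz$ for all $J_0<j\le J_1$, except with probability $o(e^{-2z^2})$. These terms then contribute at most $Cz^2\varepsilon^{-3}e^{-\varepsilon J_0/4}=o(1)$ to (4.1).

The terms with $j>J_1$ form a non-negative submartingale with final mean at most $C\varepsilon^{-1}e^{-\varepsilon J_1/2}=o(e^{-2z^2})$. It exceeds 1 with at most that probability. Combining these bounds with (i) completes the proof. □

The choices (1.5) meet the conditions of Proposition 4.1. Together with Lemma 3.1 and Proposition 3.2, this gives the following.

**Corollary 4.2.** *Assume (1.1)–(1.3). For $\eta\in(0,1)$ and large $n$, $\Pr_0\{T_n^*>(1+\eta)z_n^2\}\le2\alpha_n^{1+\eta/2}$. In particular, the critical value of our test is at most $(1+o(1))z_n^2$.*

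## 5. Efficiency and the LIL

We can now state the main result.

**Theorem 5.1.** *Assume (1.1)–(1.3), let $m_n/n\to\rho\in(0,1)$, and let $g_n$ be arbitrary densities on $\mathbb T$. Suppose that there are convex deviation tests with $m_n$ observations, kernel $K$, window $h_n$ and level at most $\alpha_n$, whose powers against $g_n$ have a positive lower limit. Then*

$$\Pr{}_{g_n}\{T_n^*>\lambda z_n^2\}\to1\qquad\text{for every }\lambda<1/\rho. \tag{5.1}$$

*In particular, the power against $g_n$ of the level $\alpha_n$ test based on $T_n^*$ tends to one.*

*Proof.* The last assertion follows from (5.1) and Corollary 4.2. It suffices to show that every subsequence has a further subsequence along which (5.1) holds, so we pass to subsequences freely. We mostly drop the index $n$. By Lemma 3.1 we may assume (3.1).

We may take $\lambda>1$. Choose $\sqrt\lambda<\lambda_1<\lambda_2<\rho^{-1/2}$, and put

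$$\theta=\mathrm E_{g_n}\xi_{m,h},\qquad\vartheta=\lambda_1\theta .$$

Both functions satisfy (3.2). By Proposition 3.2, with probability tending to one,

$$\xi_{n,h}=Z+\sqrt{n/m}\,\theta+y\quad\text{for some }y\in\mathcal Y. \tag{5.2}$$

For $\ell=1,2$, let $a=\lambda_\ell\sqrt{m/n}$, which is eventually below $e^{-\varepsilon/2}$. Let $Z'$ be an independent copy of $Z$, let $\mathrm E'$ denote integration over $Z'$, and put $\tilde Z=aZ+\sqrt{1-a^2}Z'$. Then $\tilde Z$ has the law of $Z$, and $ay\in\mathcal Y$. On the event (5.2), Lemma 2.1 gives

$$\tau_\phi\,T_n^{1/2}\ge\mathrm E'S_\phi(\tilde Z+\lambda_\ell\theta+ay)-\mathrm ES_\phi(Z) \tag{5.3}$$

for every even $\phi$ with $\mathrm E\phi(N)^2<\infty$. Along a subsequence, one of the following three cases holds.

(i) *A large squared norm: $\int\vartheta^2>k^{3/4}$.* Let $U=(n/m)\int\theta^2$, which eventually exceeds $k^{3/4}$. Expanding the square in (5.2) and using (2.1),

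$$\int(\xi_{n,h}^2-1)=U+O_P\big((\sqrt k+\sqrt U)\log k\big)=U(1+o_P(1)).$$

So $T_n\ge e^{-2\varepsilon}W_2(\xi_{n,h})^2\ge k^{1/2}/C$ with probability tending to one. This proves (5.1).

(ii) *High peaks: $\int\vartheta^2\le k^{3/4}$ and $\Lambda(\vartheta)\ge k^{-o(1)}$.* By (3.2), each $I_i$ with $i\in\mathcal E$ contains an arc of length $k^{-1/16-o(1)}$ on which $|\vartheta|\ge\Delta/2$. Hence $\#\mathcal E\le k^{7/8+o(1)}$.

Group the indices in $\mathcal E$ by the integer part of $b_i\wedge u_*$. We find $b\in[0,u_*]$ and $L$ indices in $\mathcal E$ with $b_i\ge b$ such that $Le^{-(u_*-b)^2/2}\ge k^{-o(1)}$. We may assume that $b/u_*\to v\in[0,1]$. Then $L\ge k^{(1-v)^2-o(1)}$, which forces $v>0$. By (3.2), $|\vartheta|\ge b-1$ on a set $A$ with $|A|\ge Lk^{-o(1)}$.

Put $q=\lambda_2/\lambda_1$, $d=(q-1)v/2>0$ and $\phi(x)=1\{|x|>(1+d)u_*\}$. Then $\mathrm ES_\phi(Z)\le k^{-2d}$ and $\tau_\phi^2\le2k^{-2d}$. Moreover,

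$$S_\phi(\tilde Z+\lambda_2\theta+ay)\ge Y:=\int_A1\{|\tilde Z+q\vartheta|>(1+d)u_*+1\}.$$

If $v<1$, then $\mathrm EY\ge k^{(1-v)^2-(1-v-d)_+^2-o(1)}\to\infty$, while $\operatorname{var}Y\le2\mathrm EY$. If $v=1$, then $Y\le|A|$ and $\mathrm EY/|A|\to1$. In both cases $\mathrm EY\ge k^{-o(1)}$ and $Y/\mathrm EY\to1$ in $L_1$. Thus $\mathrm E'Y/\mathrm EY\to1$ in probability. By (5.3) with $\ell=2$, we have $T_n^{1/2}\ge k^{d/2}$ with probability tending to one. This proves (5.1).

(iii) *No high peaks: $\Lambda(\vartheta)\le k^{-c}$ for some $c\in(0,1/32]$.* Now (3.3) holds, and we use the competing tests. Write them as $S_\psi(\xi_{m,h})>t$, with $\psi(0)=0$, and let their powers be at least $2\beta>0$. By convexity,

$$\psi(x)=\int_{[0,\infty)}(|x|-u)_+\,\mu(du)$$

for a locally finite measure $\mu$. Split $\psi=\psi_1+\psi_2$ according to $u\le u_1$ or $u>u_1$. Write $S_1,S_2$ for the two functionals, and take $\tau$, $\mathcal B$ and $t_2$ from Lemmas 3.3 and 3.4.

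Fix $\eta\in(0,1)$ with $\lambda_1(1-\eta)>\sqrt\lambda$, and put $t_1=\mathrm ES_1(Z)+(1-\eta)z\tau$. We claim that, for large $n$,

$$t\ge t_1+t_2. \tag{5.4}$$

Both $S_1$ and $S_2$ are continuous, even and convex on $C(\mathbb T_k)$. So (A) and Lemma 2.2 give

$$\Pr\big\{S_1(Z)\ge t_1+\tau,\ S_2((1-\Delta)Z)\ge t_2\big\}\ge\beta\big(1-\Phi((1-\eta)z+1)-k^{-\gamma/3}\big).$$

This also holds if $\tau=0$, since then $\psi_1=0$. Apply Proposition 3.2 to the uniform law, Lemma 3.3 with $\upsilon=0$, and (3.5). We obtain

$$\Pr{}_0\{S_\psi(\xi_{m,h})\ge t_1+t_2\}\ge\beta\big(1-\Phi((1-\eta)z+1)\big)-k^{-\gamma/3}-k^{-c'}-n^{-1}.$$

By (1.3), the right-hand side eventually exceeds $\alpha_n=e^{-z^2/2}$. Since the test has level at most $\alpha_n$, (5.4) follows.

Under $g_n$, Proposition 3.2 and (3.6) show that $S_2(\xi_{m,h})\le t_2$ with probability at least $1-\beta-o(1)$. The power is at least $2\beta$, so (5.4) implies

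$$\Pr{}_{g_n}\{S_1(\xi_{m,h})>t_1\}\ge\beta-o(1).$$

In particular $\psi_1\ne0$, and so $\tau>0$. By Lemma 3.3 with $\upsilon=\theta$,

$$\frac{S_1(\xi_{m,h})-\mathrm ES_1(Z)}{\tau}=\frac{\mathcal B(\theta)}{\tau}+O_P(1).$$

Therefore $\mathcal B(\theta)/\tau\ge(1-\eta)z-O(1)$. The function $\mathcal B$ is convex and vanishes at zero, so $\mathcal B(\vartheta)\ge\lambda_1\mathcal B(\theta)$.

Finally, use (5.3) with $\ell=1$ and $\phi=\psi_1$, and apply Lemma 3.3 to $\tilde Z$ with $\upsilon=\vartheta$. This gives

$$T_n^{1/2}\ge\mathcal B(\vartheta)/\tau-O_P(1)\ge\lambda_1(1-\eta)z-O_P(1).$$

Since $z\to\infty$, (5.1) follows. □

For the LIL we use the windows of Giné and Mason (2004). Thus $h_n\downarrow0$, $h_n\asymp n^{-\delta}$ for some $\delta\in(0,\frac13)$, and there is an increasing sequence $n_i$ such that

$$n_{i+1}/n_i\to1,\qquad\frac{\log\log n_i}{\log i}\to1,\qquad h_n\text{ is constant on each }[n_i,n_{i+1}). \tag{5.5}$$

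**Theorem 5.2.** *Assume (1.1), take windows as just described, and put $\alpha_n=1/\log n$ in (1.5). Under $\Pr_0$, almost surely $T_n^*=T_n$ for all large $n$, and*

$$\limsup_{n\to\infty}\frac{T_n}{2\log\log n}=1 .$$

*Proof.* The first assertion follows from Lemma 3.1 and the Borel–Cantelli lemma.

(i) *The lower bound.* Let $J_n$ be the centred integrated squared deviation from its mean of the ordinary kernel estimator on $\mathbb R$. For the uniform density on $[0,1]$, Theorem 5.1 of Giné and Mason (2004) gives

$$\limsup_n\frac{n\sqrt{h_n}\,J_n}{\sigma\sqrt{2\log\log n}}=1\quad\text{a.s.},\qquad\sigma^2=2\|K\|_2^4\kappa_2 .$$

The centred estimators on $\mathbb R$ and on $\mathbb T$ agree outside a set of length $O(h_n)$. There both have variance $O(1/(nh_n))$, and both are $O(\log n/\sqrt{nh_n})$ when $G_n\le\log n$. Also $\mathrm E\xi_{n,h_n}(s)^2=1+O(h_n)$. Hence $W_2(\xi_{n,h_n})=n\sqrt{h_n}J_n/\sigma+o(1)$ a.s. Now use $T_n\ge e^{-2\varepsilon_n}W_2(\xi_{n,h_n})^2$.

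(ii) *The upper bound.* The Kiefer process approximation of Komlós *et al.* (1975) provides a Brownian sheet $B$ with

$$\sup_x\big|n(P_n[0,x]-x)-B(x,n)+xB(1,n)\big|=O(\log^2n)\quad\text{a.s.}$$

On the block $[n_i,n_{i+1})$, let $z^2=2\log i$ and let $\varepsilon$ be the least value of $\varepsilon_n$. By (5.5), these satisfy the conditions of Proposition 4.1. Split the block into at most $Cz$ intervals whose endpoints have ratio at most $e^{\varepsilon/2}$.

On such an interval, with right endpoint $n'$, put $t=n/n'$ and define $Z_t$ from the rescaled sheet. Integration by parts and the classical LIL for $B(1,n)$ show that, almost surely for all large $n$, $\xi_{n,h_n}-\bar Z_t\in\mathcal Y$. Also $T_n\le T(\xi_{n,h_n};\varepsilon)$. The events in Proposition 4.1 that belong to the $i$th block have total probability at most $C\sqrt{\log i}\;i^{-1-\eta/2}$, which is summable. Since $z^2\sim2\log\log n$ on the block and $\eta$ is arbitrary, the upper bound follows. □

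**Corollary 5.3.** *In the setting of Theorem 5.2, fix $\eta>0$ and stop at the first $n\ge n_0$ with $T_n^*>2(1+\eta)\log\log n$. The null probability of ever stopping tends to zero as $n_0\to\infty$. If the densities $g_n$ satisfy the hypothesis of Theorem 5.1 with $\alpha_n=1/\log n$ and $\rho<1/(1+\eta)$, then, for fixed $n_0$, the probability under $g_n$ of stopping by time $n$ tends to one.*

*Proof.* Apply Theorem 5.2, and (5.1) with $\lambda=1+\eta$. □

By part (i) of the proof of Theorem 5.2, the constant 2 in this boundary could not be lowered even if only $W_2^2$ were monitored.

## 6. Remarks on the choice of window and on histograms

The competitor may also choose its window from a set $\mathcal H_n$ in the range (1.2), provided that $\log\#\mathcal H_n=o(\log(1/\alpha_n))$. We then use the maximum of $T_n^*$ over $\mathcal H_n$. Corollary 4.2 holds for every sequence of windows, hence uniformly, so the critical value is still at most $(1+o(1))z_n^2$. Theorem 5.1 applies at the competitor's window. This covers all dyadic windows in (1.2) when $\log(1/\alpha_n)/\log\log n\to\infty$.

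For histograms, subsampling can replace the Gaussian smoothing of Lemma 2.1. Convexity and asymptotics are then unnecessary, at the cost of constant factors in the error probabilities.

Let the observations fall in $k\ge2$ cells that are equiprobable under $\Pr_0$. The *profile* of a sample is the multiset of its cell counts. A possibly randomized test is *symmetric* if it depends only on the profile. Every test based on an integrated deviation of the histogram from uniformity is symmetric. For $1\le m<n$, let $p_0(\chi)$ be the null probability that $m$ observations have profile $\chi$. Let $\hat p(\chi)$ be the fraction of the $m$-subsets of $X_1,\dots,X_n$ that have this profile, and put

$$V_{m,n}=\sum_\chi\frac{\hat p(\chi)^2}{p_0(\chi)},\qquad\Gamma=\exp\Big(\frac{\pi^2}{6}\,\frac{m}{n-m}\Big).$$

**Theorem 6.1.** *For all $k\ge2$, $1\le m<n$ and $\alpha>0$, the test that rejects when $V_{m,n}\ge1/(4\alpha)$ has level at most $4\Gamma\alpha$. If some symmetric test on $m$ observations has level at most $\alpha$ and type II error at most $\beta$ at a given alternative, then this test has type II error at most $2\beta$ there.*

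*Proof.* For a function $\varphi$ of the profile of $m$ observations, let $U\varphi=\sum_\chi\hat p(\chi)\varphi(\chi)$ be its U-statistic. If $\varphi$ is the competing test, Cauchy–Schwarz gives $(U\varphi)^2\le V_{m,n}\,\mathrm E_0\varphi^2\le\alpha V_{m,n}$. Under the alternative, $1-U\varphi$ is non-negative with mean at most $\beta$. So $U\varphi\ge1/2$ with probability at least $1-2\beta$, which proves the second claim.

For the first claim it suffices to show that $\mathrm E_0V_{m,n}\le\Gamma$. By Parseval's identity, $V_{m,n}=\sum_e(Ue)^2$ for any orthonormal basis $\{e\}$ of $L_2(p_0)$. Hoeffding's projections commute with permutations of the cells. We can therefore choose a basis of functions

$$e=\binom mj^{-1/2}\sum_{I\subset\{1,\dots,m\},\,|I|=j}g(X_I),\qquad0\le j\le m,$$

where $g$ runs through an orthonormal basis of the symmetric canonical kernels of order $j$ that are invariant under these permutations. Let $d_j$ be the dimension of that space of kernels, which does not depend on $m$. With $\rho=m/n$, orthogonality gives $\mathrm E_0(Ue)^2=\binom mj/\binom nj\le\rho^j$.

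For every $l$, the sum $d_0+\dots+d_l$ is the number of profiles of $l$ observations. This is the number of partitions of $l$ into at most $k$ parts. Euler's generating function now gives

$$\mathrm E_0V_{m,n}\le\sum_{j\ge0}d_j\rho^j=\prod_{i=2}^k\frac1{1-\rho^i}\le\exp\Big(\sum_{l\ge1}\frac{\rho^l}{l(1-\rho^l)}\Big)\le\Gamma,$$

where the last step uses $1-\rho^l\ge l\rho^{l-1}(1-\rho)$. □

Thus any fixed proportion of extra observations suffices to match every symmetric test, up to factors in the error probabilities that depend only on that proportion. Blanc *et al.* (2025) compete with the same benchmark, by a polynomial-time test, at a polylogarithmic cost in the sample size. We make no computational claim for $V_{m,n}$. Counting partitions to obtain competitive guarantees is an idea of Acharya *et al.* (2017), refined by Han and Shiragur (2020). In their estimation setting the factor in the error probability grows with $n$. Here the weights $\rho^j$ keep it bounded.

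Our results concern a simple null hypothesis, and the kernel results are one-dimensional. Theorem 5.1 does not cover a fixed level. Theorem 5.2 concerns the smoothed supremum under uniformity, and does not assert an LIL for the $L_p$ error under a general density.
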